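# Variable Selection in Linear Regressions with Many Signals and Many Highly Correlated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the Generalized One Covariate at a Time Multiple Testing (GOCMT) procedure of Sharifvaghefi (2021), which tests $N$ covariates individually after conditioning on their principal components. Its existing theory has a fixed number $k$ of signals, a fixed number $k^*$ of strong-pseudo-signals, and $N$ polynomial in the sample size $T$. We remove these restrictions without changing the procedure. With Gaussian errors, strong factors and $N\ge T$, GOCMT selects the approximating model when $k$ is as large as a multiple of $T/\log N$, both $k^*$ and $\log N$ are $o(T)$, and the coefficients are of order $\sqrt{\log N/T}$. It finds all signals within $O(\log T)$ stages. If $T$ grows as $N^\kappa$, $k+k^*$ grows as $N^\nu$ with $\nu<\kappa$, and the weakest factor has strength $\alpha$, then GOCMT is valid over the Gaussian class exactly when $2-4\alpha+\nu\le\kappa\le2\alpha-\nu$. A companion theorem allows $k+k^*=o(\sqrt{T/\log N})$ under martingale difference conditions. The main tool is the exact distribution of the covariates conditional on their sample principal components.

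**Keywords:** High-dimensionality, Multiple Testing, Variable Selection, Principal Components, Weak Factors

**JEL Classifications:** C38, C52, C55

## 1 Introduction

Large economic data sets usually contain covariates that move together because of common shocks. A natural way to select among them is to estimate the shocks by principal components (PCs), test each covariate conditional on the PCs, and repeat the tests conditional on whatever has been selected. The relevant covariates and their close substitutes may themselves be numerous. This paper determines how many of them such a procedure can handle.

Chudik et al. (2018) introduced **O**ne **C**ovariate at a Time **M**ultiple **T**esting (OCMT) for weakly correlated covariates. They allow a fixed number of signals and fewer than $T^{1/3}$ pseudo-signals. Sharifvaghefi (2021) added PCs to the conditioning set and called the method **G**eneralized OCMT (GOCMT). Theorem 1 of that paper assumes strong factors, fixed $k$ and $k^*$, and $T=\ominus(N^\kappa)$ with $0<\kappa\le2$. It states that GOCMT needs at most $k$ stages with probability tending to one. It also bounds the probability of missing the approximating model by $O(N^{4-2C\delta})+O(N^{5-2C\delta^*})$ plus an exponentially small term. Here $\delta$ and $\delta^*$ determine the critical values and $C$ is unspecified.

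More recently, Kapetanios et al. (2026) admit one covariate per stage and obtain exact recovery under a condition that signals dominate their proxies. They include an extension to a growing number of signals. Their approximating-model and retesting results keep the numbers of signals and proxies fixed. Among penalized methods, Fan et al. (2020) adjust for pervasive factors and impose an irrepresentable condition on the idiosyncratic components. For a single regression on PCs, Bai and Ng (2023) justify standard inference under conditions that include $\alpha>1/2$ and $\sqrt T/N^\alpha\to0$.

We improve the selection theorem for GOCMT in three ways.

1. With Gaussian errors, $k+k^*$ and $\log N$ may be any $o(T)$ sequences, subject to one condition on factor strength. No dominance or irrepresentable condition is needed. The error bound has explicit exponents, and all signals are found in logarithmically many stages (Theorem 1).
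2. The condition on factor strength is necessary on the polynomial scale. It permits strengths as low as $\alpha=1/3$ (Theorem 2).
3. Under martingale difference conditions, the numbers of signals and strong-pseudo-signals may grow almost as fast as $\sqrt T$, and the factors may be weak (Theorem 3).

Several ideas are borrowed. Comparing a greedy algorithm with a run restricted to the relevant covariates goes back at least to Tropp and Gilbert (2007). Donoho et al. (2012) study stagewise thresholding for unstructured random designs. Treating one covariate as random given the response and the others is the viewpoint of Candès et al. (2018). Choi et al. (2017) condition on sample singular vectors in order to test rank, and the rate at which PCs estimate the factor space appears in Cai and Zhang (2018). The new difficulty here is that the covariate under test also enters the PCs, and through them affects every earlier selection.

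Section 2 gives the model and Section 3 the procedure. Section 4 states the assumptions and results, and Section 5 concludes. Proofs are in the Appendix.

**Notations:** $C$ is a generic positive constant. $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_1$ is the $\ell_1$ norm. $\|\cdot\|_\infty$ is the largest absolute row sum, which for a column vector is its largest absolute entry. The $i$th coordinate vector is $e_i$. $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$. We write $a_N=\ominus(b_N)$ if $a_N/b_N$ is bounded above and away from zero. Limits are taken as $N,T\to\infty$.

## 2 Model Setting

For $t=1,\dots,T$, the target variable and the covariates satisfy

$$y_t=\sum_{i=1}^N\beta_ix_{it}+u_t,\qquad x_{it}=\gamma_i'f_t+\varepsilon_{it},\tag{1}$$

where $f_t$ contains $m\ge1$ unobserved factors. In matrix form, $y=X\beta+u$ and $X=F\Gamma'+E$. The $T\times N$ matrices $X$ and $E$ have columns $x_i$ and $\varepsilon_i$. We write $\varepsilon_{\cdot t}=(\varepsilon_{1t},\dots,\varepsilon_{Nt})'$.

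The *signals* form the set $\mathcal S=\{i:\beta_i\ne0\}$, of size $k\ge1$. They belong to a block $\mathcal P$ of size $K=k+k^*$, whose other members are the *strong-pseudo-signals*. The remaining covariates form the set $\mathcal N$ of *semi-noise variables*. Their idiosyncratic components are uncorrelated with those in $\mathcal P$, but they may be strongly correlated with the signals through the factors. None of these sets is known.

Factor strength is measured by the smallest eigenvalue $\lambda$ of $\Lambda=\Gamma'\Gamma$. The weakest factor has strength $\alpha$ if $\lambda=\ominus(N^\alpha)$, and strong factors have $\alpha=1$. Define

$$n=m+k+k^*,\qquad \rho^2=\frac1\lambda+\frac N{T\lambda^2},\qquad b=\sqrt{nT}\,\rho^2.\tag{2}$$

The quantity $\rho$ bounds the error in the estimated factor space, and $b$ governs the resulting bias of the t-ratios.

## 3 Generalized One Covariate at a Time Multiple Testing Method

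### 3.1 GOCMT Procedure

We use the procedure of Sharifvaghefi (2021), with $m$ given. Fix $0<p<1$ and $\delta^*>\delta>0$.

1. Let $U$ contain orthonormal eigenvectors of $XX'$ for its $m$ largest eigenvalues, and put $M=I-UU'$.

2. For an index set $S$, let $M_S$ project onto the orthogonal complement of the columns of $(U,X_S)$. Put $r_S=M_Sy/\|M_Sy\|$. For $i\notin S$, the t-ratio of $x_i$ in the regression of $y$ on $(U,X_S,x_i)$ is
$$t_i(S)=\frac{\sqrt T\,x_i'M_Sy}{\|M_Sx_i\|\,\|M_{S\cup\{i\}}y\|}=\frac{\sqrt T\,r_S'x_i}{\operatorname{dist}\big(x_i,\operatorname{span}(U,X_S,y)\big)}.\tag{3}$$
Undefined ratios are set to zero.

3. Let $c_p(N,\delta)=\Phi^{-1}\big(1-p/(2N^\delta)\big)$. Put $c_{(1)}=c_p(N,\delta)$ and $c_{(j)}=c_p(N,\delta^*)$ for $j\ge2$. Starting from $\hat S_0=\emptyset$, set
$$\hat S_j=\hat S_{j-1}\cup\{i\notin\hat S_{j-1}:|t_i(\hat S_{j-1})|>c_{(j)}\}.\tag{4}$$

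The number of stages is $\hat{\mathbb S}=\min\{j:\hat S_{j+1}=\hat S_j\}$. The event of selecting the *approximating model* is

$$\mathcal A_0=\{\mathcal S\subseteq\hat S_{\hat{\mathbb S}}\subseteq\mathcal P\}.$$

### 3.2 The Basic Idea

Define the *restricted path* $S_0,S_1,\dots$ by running (4) with the same $U$ but with only the members of $\mathcal P$ eligible. This path is constant from $j=K$ onward. GOCMT follows it unless $|t_i(S_{j-1})|>c_{(j)}$ for some $i\in\mathcal N$ and $j\le K+1$.

Suppose the factors were observed and the two idiosyncratic blocks were independent. The restricted path would then be independent of each semi-noise component $\varepsilon_i$. Estimating the factors destroys this independence. A union bound over conditioning sets costs a factor $2^K$, which is useless once $K$ is much larger than $\log N$.

We condition on the PCs instead. Adding a multiple of $rw'$ to $X$ leaves the PCs exactly unchanged if $U'r=0$, $U'Xw=0$, and the spectral gap stays open. If $w$ is supported on $\mathcal N$, the whole restricted path is unchanged too. The numerator in (3) still varies along this line, and its conditional distribution can be computed.

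## 4 Asymptotic Properties of GOCMT Procedure

### 4.1 Technical Assumptions

Let $C_0\ge1$ be fixed. Write $\Sigma_t=\mathbb E(\varepsilon_{\cdot t}\varepsilon_{\cdot t}')$, $\Sigma=(\sigma_{ij})=T^{-1}\sum_t\Sigma_t$ and $\sigma_u^2=T^{-1}\sum_t\mathbb Eu_t^2$.

**Assumption 1 (Factor loadings)** *$\|\gamma_i\|\le C_0$ for every $i$, and $\lambda>0$.*

**Assumption 2 (Idiosyncratic components)**

*(i) $\|\Sigma_t\|_\infty\le C_0$, $\sigma_{ii}\ge1/C_0$ and $1/C_0\le\sigma_u^2\le C_0$.*

*(ii) $\mathbb E(\varepsilon_{it}\varepsilon_{jt})=0$ for $i\in\mathcal P$ and $j\in\mathcal N$.*

*(iii) $\|\Sigma_{SS}^{-1}\|_\infty\le C_0$ for every nonempty $S\subseteq\mathcal P$.*

**Assumption 3 (Coefficients of signals)** *$\|\beta\|\le C_0$ and $\min_{i\in\mathcal S}|\beta_i|\ge C_*\sqrt{\log N/T}$. The constant $C_*$ is sufficiently large relative to the other constants, including $\delta$ and $\delta^*$.*

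Each theorem also uses one of the next two assumptions.

**Assumption 4 (Gaussian errors)** *The vectors $(\varepsilon_{\cdot t}',u_t)'$ are independent and normal, with mean zero and covariance $\operatorname{diag}(\Sigma,\sigma_u^2)$, and are independent of $F$. Moreover $\lambda_{\min}(\Sigma)\ge1/C_0$. With probability $1-O(N^{-\delta})$, the eigenvalues of $F'F/T$ lie in $[1/C_0,C_0]$.*

**Assumption 5 (Martingale difference processes)** *The number $m$ is fixed. Let $z_t=(f_t',\varepsilon_{\cdot t}',u_t)'$ have coordinates $z_{lt}$ and natural filtration $\mathcal F_t$.*

*(i) $\mathbb E(z_tz_t'\mid\mathcal F_{t-1})$ is nonrandom and block diagonal in the three components, and $\lambda_{\min}(\mathbb EF'F/T)\ge1/C_0$.*

*(ii) $\Pr(|z_{lt}|>x)\le C_0\exp(-x^s/C_0)$ for a fixed $s>0$ and all $l$, $t$ and $x>0$.*

*(iii) $\mathbb E(z_{lt}^4\mid\mathcal F_{t-1})\le C_0$ for all $l$ and $t$.*

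For fixed $K$, Assumption 2(iii) says only that $\Sigma_{\mathcal{PP}}$ is uniformly nonsingular. For growing $K$ it holds, for example, for well-conditioned matrices of fixed bandwidth, whose principal submatrices have exponentially decaying inverses (Demko et al., 1984). Hidden signals are allowed. Assumption 4 allows serially dependent, non-Gaussian factors whose number grows.

The assumptions of Sharifvaghefi (2021) imply Assumptions 1–3 and 5 with $\alpha=1$, apart from two additions made here. These are the lower bounds on variances in Assumption 2(i) and the moment bound in Assumption 5(iii).

### 4.2 Theoretical Findings

The first result controls a covariate in any direction chosen after looking at the PCs.

**Lemma 1** *Let $X=(X_a,X_b)$ and $X_b=\bar X_b+\Xi$, where $X_a$ and $\bar X_b$ are nonrandom. Let the rows of $\Xi$ be independent and normal, with mean zero and positive definite covariance $V$. Let $d_1\ge d_2\ge\cdots$ be the singular values of $X$, let $U$ contain its first $m$ left singular vectors, and put $B=X_b'U$. Let $r$ be any unit vector that is orthogonal to $U$ and is a measurable function of $UU'$. For a column index $i$ of $X_b$ and $h\ge4m$, define*

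$$\mu=r'\Xi B(B'VB)^{-1}B'Ve_i,\qquad \mathcal G_h=\{\operatorname{rank}B=m,\ d_m-d_{m+1}\ge3h\|V\|^{1/2}\}.$$

*Then for every $x\ge0$,*

$$\Pr\Big(|r'\Xi e_i-\mu|>x\sqrt{V_{ii}},\ \mathcal G_h\Big)\le2\Big(1+\frac{5m}h\Big)\bar\Phi\Big(x-\frac mh\Big)+e^{m-h^2/2}.\tag{5}$$

**Remark 1** The direction $r$ may depend on the PCs discontinuously. The bound does not involve the number of values it can take, and this removes the factor $2^K$.

We next count stages. For disjoint $A$ and $S\subseteq\mathcal P$, let $\Sigma_{A|S}=\Sigma_{AA}-\Sigma_{AS}\Sigma_{SS}^{-1}\Sigma_{SA}$. The *net effect* of covariate $i\notin S$ is $\theta_i(S)=(\Sigma_{S^c|S}\beta_{S^c})_i$. It vanishes if $i\in\mathcal N$ or if $\mathcal S\subseteq S$. Put

$$J=\min\{k,\lceil3C_0^2\log T\rceil\}.$$

**Proposition 1** *Let Assumptions 2 and 3 hold. Suppose that for every $S$ on the restricted path and every $i\in\mathcal P\setminus S$,*

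$$\frac{\sqrt T|\theta_i(S)|}{C_1}-C_1\sqrt{\log N}\le|t_i(S)|\le C_1\sqrt T|\theta_i(S)|+C_1\sqrt{\log N}.\tag{6}$$

*If $C_*$ is large enough relative to $C_0$, $C_1$ and $\delta^*$, then $\mathcal S\subseteq S_J$ for all large $N$ and $T$. If also $\delta^*\ge C_1^2$, then $S_{J+1}=S_J$.*

The following theorem is the main result.

**Theorem 1** *Let Assumptions 1–4 hold, and suppose that*

$$m+k+k^*+\log N=o(T),\qquad b=O(1).\tag{7}$$

*(i) The probability of missing the approximating model satisfies*

$$\Pr(\mathcal A_0^c)\le N^{1-\delta+o(1)}+(k+k^*)N^{1-\delta^*+o(1)}.\tag{8}$$

*(ii) The same bound holds for $\Pr(\mathcal S\not\subseteq\hat S_J)$. It also holds for $\Pr(\hat{\mathbb S}>J)$ if $\delta^*$ exceeds a constant depending only on $C_0$ and $\delta$.*

*(iii) If $b\log^2N\to0$ and $(m+\log^2N)\log N=o(T)$, the first term in these bounds can be replaced by $(1+o(1))\,pN^{1-\delta}$.*

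**Remark 2** With strong factors and $N\ge T$, the first condition in (7) implies the second. Assumption 3 allows $k$ to be a constant multiple of $T/\log N$. Its order $\sqrt{\log N/T}$ is the one required for support recovery even with independent Gaussian covariates and $k\le N/2$ (Wainwright, 2009).

**Remark 3** Sharifvaghefi (2021) recommends $\delta=1$ and $\delta^*=2$ on the basis of simulations. Under part (iii), these values give $\limsup\Pr(\mathcal A_0^c)\le p$ whenever $k+k^*\le N^{1-\epsilon}$ for some $\epsilon>0$.

The condition on $b$ cannot be relaxed by any power of $N$.

**Theorem 2** *Let $T=\ominus(N^\kappa)$, $0<\alpha\le1$ and $0\le\nu<\kappa$. Consider the designs satisfying Assumptions 1–4 with $\lambda\ge N^\alpha/C_0$ and $m+k+k^*=O(N^\nu)$.*

*(i) If*
$$2-4\alpha+\nu\le\kappa\le2\alpha-\nu,\tag{9}$$
*then $\Pr(\mathcal A_0)\to1$ for every such design, provided $\delta>1$ and $\delta^*>1+\nu$.*

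*(ii) If (9) fails, there is such a design with $\limsup\Pr(\mathcal A_0)\le1/2$ for every choice of $p$, $\delta$ and $\delta^*$.*

**Remark 4** For $\alpha=1$ and $\nu=0$, condition (9) becomes $\kappa\le2$, so this restriction in the original theorem is necessary. For $\kappa=1$ it becomes $\alpha\ge(1+\nu)/2$. The lowest admissible strength is $\alpha=1/3$, at $\kappa=2/3$ and $\nu=0$. Part (ii) concerns GOCMT only. It does not restrict methods that avoid PCs and later delete variables, such as that of Ing and Lai (2011).

Finally, we drop normality and independence over time. For $S\subseteq\mathcal P$, let

$$\eta_t(S)=u_t+\beta'\varepsilon_{\cdot t}-(\Sigma\beta)_S'\Sigma_{SS}^{-1}\varepsilon_{St},\qquad \sigma^2(S)=T^{-1}\sum_t\mathbb E\eta_t^2(S).$$

Let $v\ge1$ be a constant such that, almost surely,

$$T^{-1}\sum_t\mathbb E\big(\varepsilon_{it}^2\eta_t^2(S)\mid\mathcal F_{t-1}\big)\le v\,\sigma_{ii}\sigma^2(S)\quad\text{for all }i\in\mathcal N,\ S\subseteq\mathcal P.\tag{10}$$

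Such a constant exists under the hypotheses below. Equality holds with $v=1$ if the $z_t$ are i.i.d. and $\varepsilon_{\mathcal Nt}$ is independent of $(\varepsilon_{\mathcal Pt},u_t)$.

**Theorem 3** *Let Assumptions 1–3 and 5 hold, with $\|\beta\|_1\le C_0$ and $k+k^*=o(\sqrt{T/\log N})$. Let $T=\ominus(N^\kappa)$ and $\lambda\ge N^\alpha/C_0$, where $2-2\alpha<\kappa\le2\alpha$. If $\delta^*$ is a sufficiently large constant, then*

$$\Pr\big(\mathcal A_0^c\cup\{\hat{\mathbb S}>J\}\big)\le N^{1-\delta/v+o(1)}.\tag{11}$$

*If $\kappa<2\alpha$ and (10) is an equality with $v=1$, the bound improves to $(1+o(1))\,pN^{1-\delta}$. If $k+k^*=o(\log N)$, these bounds hold for $\Pr(\mathcal A_0^c)$ with every $\delta^*>\delta$.*

## 5 Conclusion

With Gaussian errors, GOCMT remains valid when the signals and their close substitutes are almost as numerous as the observations. It needs only logarithmically many stages to find the signals, and (9) describes the trade-off between their number and factor strength. For non-Gaussian errors we have proved the narrower range in Theorem 3, and we do not know how far it can be widened. All results take the number of factors as given. With an estimate $\hat m$, the probability $\Pr(\hat m\ne m)$ is added to the bounds.

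## Appendix

## A Mathematical Derivations

### Additional Notations and Definitions

For a matrix $Z$, let $P_Z$ project onto its columns and let $M_Z=I-P_Z$. Put $Q=\Gamma\Lambda^{-1/2}$ and $\bar F=F+EQ\Lambda^{-1/2}$. Since $XQ=\bar F\Lambda^{1/2}$,

$$XX'=\bar F\Lambda\bar F'+E(I-QQ')E'.\tag{A.1}$$

For a scalar $\tau$, write $\Delta=E(I-QQ')E'-\tau I$. The eigenvector equation gives $M_{\bar F}U\operatorname{diag}(d_l^2-\tau)=M_{\bar F}\Delta U$. Hence, if $\bar F$ has rank $m$ and $d_m^2>\tau$,

$$\|M-M_{\bar F}\|\le\|\Delta\|/(d_m^2-\tau).\tag{A.2}$$

We use $c_p(N,\delta)^2=(2\delta+o(1))\log N$, and $\bar\Phi(x-o(1/x))=(1+o(1))\bar\Phi(x)$ as $x\to\infty$. We also use three known inequalities.

**(I)** Let $G$ be a $d\times d'$ standard Gaussian matrix, and let $V\succeq0$ have bounded norm. With probability at least $1-2e^{-x}$,
$$\|GVG'-\operatorname{tr}(V)I\|\le C\big(\sqrt{d'(d+x)}+d+x\big).$$
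This is Lemma 1 of Laurent and Massart (2000), applied on a $1/4$-net of the unit sphere.

**(II)** Let $Y_t$ be symmetric $d\times d$ martingale differences with $\|Y_t\|\le R$ and $\|\sum_t\mathbb E(Y_t^2\mid\mathcal F_{t-1})\|\le w$. Then (Tropp, 2011)
$$\Pr\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le2d\exp\big(-x^2/(2w+2Rx/3)\big).$$

**(III)** Let $Y_t$ be scalar martingale differences with $|Y_t|\le\epsilon$ and $|\sum_t\mathbb E(Y_t^2\mid\mathcal F_{t-1})-1|\le\epsilon^2$. As $\epsilon\to0$, $\Pr(\sum_tY_t>x)=(1+o(1))\bar\Phi(x)$ uniformly for $0\le x=o(\epsilon^{-1/3})$ (Fan et al., 2013).

### Proof of Lemma 1

*Step 1: the conditional distribution.* Work on the open set of values of $X_b$ where $d_m>d_{m+1}$ and $B$ has rank $m$. This set contains $\mathcal G_h$. On it, $\pi(X_b)=\operatorname{span}(U)$ is a smooth map into the Grassmann manifold.

Fix a value of $\pi$, with measurably chosen orthonormal bases $U$ and $U_\perp$ for the subspace and its complement. Then $B=X_b'U$ and $Y=U_\perp'X_b$ are orthonormal coordinates for $X_b$. Put $R=U_\perp'X$ and

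$$g(B,Y)=U_\perp'XX'U=YB+U_\perp'X_aX_a'U.$$

The fibre of $\pi$ is the part of $\{g=0\}$ where $B$ has rank $m$ and $\|R\|^2<\lambda_{\min}(U'XX'U)$. On the fibre, $d_1^2,\dots,d_m^2$ are the eigenvalues of $B'B+U'X_aX_a'U$, and $d_{m+1}=\|R\|$.

Write nearby subspaces as $\operatorname{span}(U+U_\perp H)$, a chart that is isometric at $H=0$. Linearizing $(U_\perp-UH')'XX'(U+U_\perp H)=0$ gives

$$(\mathrm dH)\,U'XX'U-RR'\,(\mathrm dH)=\mathrm dg.$$

The linear map on the left has determinant

$$\Psi=\prod_{l=1}^m\det(d_l^2I-RR')>0.$$

The differential $\mathrm dg$ is onto because $B$ has rank $m$. Thus $\pi$ is a submersion with Jacobian $\operatorname{Jac}(g)/\Psi$.

By the coarea formula, the law of $X_b$ given $\pi$ is proportional to its Gaussian density times $\Psi$, with respect to surface measure divided by $\operatorname{Jac}(g)$. This reference measure is the limit of rescaled Lebesgue measure on shrinking sets $\{\|g\|<a\}$. Since $g$ is affine in $Y$, Fubini's theorem identifies it as $\det(B'B)^{-(T-m)/2}\,\mathrm dB\,\mathrm dY$. Here $\mathrm dY$ is Lebesgue measure on the affine space $\{Y:g(B,Y)=0\}$.

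Consequently, given $(\pi,B)$, the law of $Y$ is its Gaussian law conditioned on $YB=-U_\perp'X_aX_a'U$, reweighted by $\Psi\,\mathbf 1\{\|R\|<d_m\}$.

*Step 2: reduction to a line.* The vector $r$ is now fixed. Let $V^\circ=V-VB(B'VB)^{-1}B'V$. Before reweighting, $\Xi'r$ has covariance $V^\circ$ and its $i$th coordinate has mean $\mu$. If $V^\circ_{ii}=0$, then $r'\Xi e_i=\mu$ and there is nothing to prove. Otherwise put

$$s=(r'\Xi e_i-\mu)/\sqrt{V^\circ_{ii}},\qquad w=V^\circ e_i/\sqrt{V^\circ_{ii}}.$$

Then $B'w=0$ and $\|w\|\le\|V\|^{1/2}$. Before reweighting, $s$ is standard normal and independent of $Y-sU_\perp'rw'$. Condition on this last matrix too. The actual density of $s$ is then proportional to $e^{-s^2/2}\Psi(s)$ on $\{\|R(s)\|<d_m\}$.

The derivative $\dot R$ of $R(s)$ has rank one and norm $\|w\|$. Therefore

$$|(\log\Psi)'(s)|=\Big|2\sum_l\operatorname{tr}\big[(d_l^2I-RR')^{-1}R\dot R'\big]\Big|\le\frac{m\|V\|^{1/2}}{d_m-\|R(s)\|}.\tag{A.3}$$

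The denominator is Lipschitz in $s$ with constant $\|V\|^{1/2}$.

*Step 3: the tail bound.* Since $V^\circ_{ii}\le V_{ii}$, it suffices to bound the conditional probability of $\{|s|>x\}\cap\mathcal G_h$. Let $\epsilon=m/h\le1/4$.

Suppose some point of $[-h,h]$ lies in $\mathcal G_h$. Then the gap is at least $h\|V\|^{1/2}$ throughout this interval, so (A.3) gives $|\log\Psi(s)-\log\Psi(0)|\le\epsilon|s|$ there. Writing $\phi$ for the normal density, the probability of $x<|s|\le h$ is at most

$$\frac{2\int_x^\infty\phi(s)e^{\epsilon s}\,\mathrm ds}{\int_{-h}^h\phi(s)e^{-\epsilon|s|}\,\mathrm ds}\le\frac{2e^{\epsilon^2/2}\bar\Phi(x-\epsilon)}{1-\epsilon-1/h}\le2(1+5\epsilon)\bar\Phi(x-\epsilon).$$

If there is no such point, the interval contributes nothing.

Now take a point $s$ in $\mathcal G_h$ with $|s|>h$. By (A.3), the density at $s$ is at most $e^{m-h^2/2}$ times the density at $s-h\operatorname{sign}(s)$. This shift is injective and preserves length. All such points therefore have total probability at most $e^{m-h^2/2}$. Integrating over the conditioning variables proves (5). ∎

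### Proof of Proposition 1

Let $S=S_j$ and suppose $A=\mathcal S\setminus S$ is nonempty. Put $g=\Sigma_{A|S}\beta_A$, so that $g_i=\theta_i(S)$, and put $H(S)=\beta_A'\Sigma_{A|S}\beta_A$. This is the residual variance of $\beta'\varepsilon$ after projection on $\varepsilon_S$ under $\Sigma$, so it cannot increase when $S$ grows.

The eigenvalues of $\Sigma_{A|S}$ lie in $[1/C_0,C_0]$. Hence

$$\|g\|^2\ge H(S)/C_0,\qquad\|g\|^2\ge|A|\,C_*^2\log N/(C_0^2T).$$

By (6), a member of $A$ not selected at stage $j+1$ has $g_i^2\le C\log N/T$, where $C$ depends only on $C_1$ and $\delta^*$. For large $C_*$, the newly selected signals $A'$ thus satisfy $\|g_{A'}\|^2\ge\|g\|^2/2$. In particular $A'\ne\emptyset$, so $k$ stages suffice. Also,

$$H(S_{j+1})\le H(S)-g_{A'}'\Sigma_{A'|S}^{-1}g_{A'}\le\Big(1-\frac1{2C_0^2}\Big)H(S).$$

Initially $H\le C_0^3$. After $\lceil3C_0^2\log T\rceil$ stages, $H\le C_0^3T^{-3/2}$. But $H\ge1/(C_0T)$ as long as a signal is missing. This proves $\mathcal S\subseteq S_J$.

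At $S_J$ all net effects vanish. If $\delta^*\ge C_1^2$, then (6) puts every remaining t-ratio in $\mathcal P$ below $c_p(N,\delta^*)$. ∎

### Proof of Theorem 1

Condition on an $F$ satisfying the eigenvalue bounds in Assumption 4. Constants in this proof depend only on $C_0$ and $\delta$. Put

$$q=n+\log N,\qquad\eta=\sqrt n\,\rho,\qquad\bar b=b+\rho\sqrt q.$$

By (7), $\eta^2=b\sqrt{n/T}\to0$ and $\eta\le\bar b=o(\sqrt{\log N})$.

*Step 1: a good event.* Let $Z=(E_{\mathcal P},u)$ and $\Pi=P_{(F,Z)}$. Take $\tau=\operatorname{tr}\Sigma_{\mathcal{NN}}$, so that

$$\Delta=E_{\mathcal P}E_{\mathcal P}'-EQQ'E'+(E_{\mathcal N}E_{\mathcal N}'-\tau I).$$

The matrix $E_{\mathcal N}$ is independent of $Z$, and the rows of $Q$ indexed by $\mathcal P$ form a matrix of norm at most $C\sqrt{n/\lambda}$. Apply (I) with $x$ a multiple of $\log N$. This gives an event $\mathcal E$ of probability $1-O(N^{-\delta})$ on which the singular values of $(F,Z)/\sqrt T$ lie in $[1/C,C]$ and

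$$\begin{aligned}
&\max_i\|x_i\|\le C\sqrt T,&&\|P_{(F,E_{\mathcal P})}u\|\le C\sqrt q,\\
&\|EQ\|\le C\sqrt T,&&\|\Pi EQ\|\le C\big(\sqrt{nT/\lambda}+\sqrt q\big),\\
&\|\Delta\|\le C(T+\sqrt{NT})\le CT\lambda\rho,\quad&&\|\Pi\Delta\Pi\|\le C\big(T+\sqrt{Nq}\big).
\end{aligned}\tag{A.4}$$

We also include in $\mathcal E$ the chi-square bounds, for all $i\in\mathcal N$,

$$\frac{\|(I-\Pi)\varepsilon_i\|^2}{\sigma_{ii}}\ge T-n-C\sqrt{T\log N},\qquad\frac{\|M_{(F,y)}\varepsilon_i\|^2}{\sigma_{ii}}\ge T-m-C\sqrt{T\log N}.\tag{A.5}$$

The deterministic bounds below hold on $\mathcal E$ for large $N$.

*Step 2: the PCs.* We have $\|\bar F-F\|\le C\rho\sqrt T$. By (A.1) and Weyl's inequality, both $d_m^2-\tau$ and $d_m^2-d_{m+1}^2$ are at least $T\lambda/C$, while $d_{m+1}^2\le C(N+T)$. Together with (A.2), this gives

$$\|M-M_F\|\le C\rho,\qquad d_m-d_{m+1}\ge\frac{T\lambda}{C\sqrt{N+T\lambda}}=\frac{\sqrt T}{C\rho}.\tag{A.6}$$

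Take any $w=(X_{\mathcal P},u)a$. Then $M_Fw=M_FZa$ has norm between $\sqrt T\|a\|/C$ and $C\sqrt T\|a\|$, and $\|w\|\le C\sqrt{nT}\|a\|$. Thus

$$\|Mw-M_Fw\|\le C\eta\|M_Fw\|.\tag{A.7}$$

It follows that $\|MX_{\mathcal P}\|\le C\sqrt T$. It also follows that, for any matrix $W$ with columns in the span of $(X_{\mathcal P},u)$,

$$\|P_{(U,W)}-P_{(F,W)}\|\le C\eta.\tag{A.8}$$

*Step 3: the factor content of the residuals.* Let $r=r_S$ for any $S\subseteq\mathcal P$. Then $r=Mw$ for some $w$ as above, and (A.7) gives $\|(I-\Pi)r\|\le C\eta$. Also $\|(I-\Pi)U\|\le C\rho$.

Since $r'U=0$ and $r'XX'U=0$, identity (A.1) yields

$$r'F\Lambda^{1/2}=-r'EQ-r'\Delta U(\bar F'U)^{-1}\Lambda^{-1/2}.$$

Here $\|(\bar F'U)^{-1}\|\le C/\sqrt T$. Splitting $r$ and $U$ along $\Pi$ and using (A.4),

$$\|r'EQ\|\le C(\rho\sqrt{nT}+\sqrt q),\qquad\|r'\Delta U\|\le C(T+\sqrt{Nq}+\eta T\lambda\rho).$$

Since $\lambda^{-1/2}\le\rho$ and $\sqrt{N/T}/\lambda\le\rho$, we obtain, simultaneously for all $S\subseteq\mathcal P$,

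$$\|r_S'F\Gamma'\|=\|r_S'F\Lambda^{1/2}\|\le C\sqrt\lambda\,\bar b,\qquad\|r_S'F\|\le C\bar b.\tag{A.9}$$

*Step 4: application of Lemma 1.* Fix any covariate $i$. Put $X_a=X_{\mathcal P\setminus\{i\}}$, $\mathcal B=\mathcal N\cup\{i\}$ and $X_b=X_{\mathcal B}$. Condition on $(F,X_a,y)$. Then $X_b$ has the form required in Lemma 1.

If $i\in\mathcal N$, then $\Xi=E_{\mathcal N}$, and we write $\xi_i=\varepsilon_i$. If $i\in\mathcal P$, then $\Xi=(\xi_i,E_{\mathcal N})$ with

$$\xi_i=\frac{E_{\mathcal P}\Omega e_i-\beta_iu/\sigma_u^2}{\Omega_{ii}+\beta_i^2/\sigma_u^2},\qquad\Omega=\Sigma_{\mathcal{PP}}^{-1}.\tag{A.10}$$

Indeed, $\xi_i$ is uncorrelated with $E_{\mathcal P\setminus\{i\}}$ and $E\beta+u$, and $\varepsilon_i-\xi_i$ is a linear combination of these. The entries of $\xi_i$ have variance $(\Omega_{ii}+\beta_i^2/\sigma_u^2)^{-1}$. In both cases, $\|V\|_\infty$ and $\|V^{-1}\|$ are bounded.

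Let $S_j^{(i)}$ be the path obtained from (4) with the same $U$ and eligible set $\mathcal P\setminus\{i\}$. By induction, $S_j^{(i)}=S_j$ whenever $i\notin S_j$. Given $(X_a,y)$, the direction $r=r_{S_j^{(i)}}$ is a function of $UU'$ alone, so Lemma 1 applies to it. If the residual vanishes, which cannot happen on $\mathcal E$, use any admissible direction.

To bound $\mu$, note that $\|X_a\|^2\le CnT=o(T\lambda)$. Hence $B'B\succeq(d_m^2-\|X_a\|^2)I\succeq(T\lambda/C)I$. Also $\|B'Ve_i\|\le\|X_bVe_i\|\le C\sqrt T$. The vector $a=(B'VB)^{-1}B'Ve_i$ therefore satisfies

$$\|a\|\le\frac C{\lambda\sqrt T},\qquad\|Ba\|\le\frac C{\sqrt\lambda}.$$

From $r'XX'U=0$ we get

$$r'E_{\mathcal B}Ba=-r'X_aX_a'Ua-r'F\Gamma_{\mathcal B}'Ba.$$

The first term is at most $C\sqrt{nT}/\lambda$ in absolute value, because $\|r'X_a\|\le C\sqrt T$. The second is at most $C\bar b$ by (A.9). For $i\in\mathcal P$, replacing $E_{\mathcal B}$ by $\Xi$ adds $r'(\xi_i-\varepsilon_i)x_i'Ua$, which is at most $C\sqrt T/\lambda$ in absolute value. Thus $|\mu|\le C\bar b$ on $\mathcal E$.

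By (A.6), $\mathcal E\subseteq\mathcal G_h$ with $h=\sqrt T/(C\rho)$. For this choice, $m/h\le C\eta\to0$ and $e^{m-h^2/2}\le e^{-T}$. Lemma 1 gives, uniformly in $i$, $j$ and $x\ge0$,

$$\Pr\Big(i\notin S_j,\ |r_{S_j}'\xi_i|>(x+C\bar b)\sqrt{V_{ii}},\ \mathcal E\Big)\le(2+o(1))\bar\Phi(x)+e^{-T}.\tag{A.11}$$

*Step 5: semi-noise variables.* Let $i\in\mathcal N$. By (A.9), $r_S'x_i=r_S'\varepsilon_i+O(\bar b)$. By (A.5) and (A.8), the distance in (3) is at least

$$\sqrt{T\sigma_{ii}}\,\Big[1-C\big(n/T+\sqrt{\log N/T}+\eta\big)\Big].\tag{A.12}$$

For $S=\emptyset$, the term $n/T$ may be replaced by $m/T$. Now (A.11) gives

$$\Pr\big(|t_i(S_{j-1})|>c_{(j)},\ \mathcal E\big)\le(2+o(1))\bar\Phi\big((1-o(1))c_{(j)}\big)+e^{-T}.$$

Sum over $i\in\mathcal N$ and $j\le K+1$. Since $\log N=o(T)$, the terms $e^{-T}$ are negligible. The probability that GOCMT leaves the restricted path is therefore at most the right side of (8).

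Under the conditions of part (iii), $\eta\log N\to0$ and $\bar b\sqrt{\log N}\to0$. The bracket in (A.12) is then $1-o(1/\log N)$ at the first stage. The argument of $\bar\Phi$ becomes $c_{(1)}-o(1/c_{(1)})$, and that stage contributes at most $(1+o(1))pN^{1-\delta}$.

*Step 6: signals.* Take $x=\sqrt{2(\delta+2)\log N}$ in (A.11). With probability $1-O(N^{-\delta})$, the event $\mathcal E$ holds and $|r_S'\xi_i|\le C\sqrt{\log N}$ for every $S$ on the restricted path and every $i\in A=\mathcal P\setminus S$.

Substitute (A.10), and use $X_S'r_S=0$, $\|\Omega\|_\infty\le C_0$ and (A.9). With $\varrho=r_S'u/\sigma_u^2$, this gives

$$\|\Omega_{AA}X_A'r_S-\varrho\beta_A\|_\infty\le C\sqrt{\log N}.$$

The inverse of $\Omega_{AA}$ is $\Sigma_{A|S}$, whose row sums are bounded by Assumption 2. Hence

$$r_S'x_i=\varrho\,\theta_i(S)+O(\sqrt{\log N}),\qquad i\in A.\tag{A.13}$$

By (A.7) and (A.8), $M_Sy$ differs from $M_{(F,E_S)}(E\beta+u)$ by a vector of norm $O(\eta\sqrt T)$. The latter equals $u$ plus a vector of norm $O(\sqrt T)$ in the span of $(F,E_{\mathcal P})$. By (A.4), $u'M_Sy=\|u\|^2+o(T)$ and $\|M_Sy\|\le C\sqrt T$. Thus $\sqrt T/C\le\varrho\le C\sqrt T$.

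For $i\in A$, the distance in (3) is at most $\|x_i\|\le C\sqrt T$. For a lower bound, express $x_i-X_Sa-a_0y$ in the columns of $(X_{\mathcal P},u)$. Its coefficients on $x_i$ and $u$ are $1-a_0\beta_i$ and $-a_0$, so its coefficient vector has norm at least $1/C$. By Step 2 the distance is at least $\sqrt T/C$.

These bounds and (A.13) prove (6), with $C_1$ depending only on $C_0$ and $\delta$. Proposition 1 and Step 5 give all three parts. ∎

### Proof of Theorem 2

Condition (9) implies $b=O(1)$, so part (i) follows from Theorem 1.

For part (ii), we may assume $\alpha+\kappa\ne1$. Otherwise increase $\alpha$ slightly, which shrinks the class of designs and preserves the failure of (9).

Take $m=1$, a factor with $f_t=\pm1$, $\Sigma=I$ and $\sigma_u^2=1$. Let $\gamma_i=1$ for $i\le\lambda=\lceil N^\alpha\rceil$ and $\gamma_i=0$ otherwise. Let $k=\lfloor\min(N^\nu,\lambda/2)\rfloor$, $k^*=0$, and $\beta_i=k^{-1/2}$ for $i\le k$. Since $\nu<\kappa$, Assumptions 1–4 hold for large $N$.

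Write $X=\bar f\gamma'+\bar E$, where $\bar f=X\gamma/\lambda$ and $\bar E=E(I-\gamma\gamma'/\lambda)$. Then $\bar f$, $\bar E$ and $u$ are independent. The entries of $g=\bar E\beta$ are independent normals with variance $1-k/\lambda\ge1/2$. We have $y=\sqrt k\bar f+g+u$ and $\sum_{k<i\le\lambda}x_i=(\lambda-k)\bar f-\sqrt kg$. Thus

$$\sum_{k<i\le\lambda}x_i'My=\sqrt k\big[(\lambda-k)\|M\bar f\|^2-g'M(g+u)\big]+\big[(\lambda-k)\bar f'M(g+u)-kg'M\bar f\big].$$

Changing the sign of $(\bar E,u)$ preserves the distribution, the matrix $M$ and the first bracket, and it reverses the second bracket. With probability at least $1/2$, the sum is therefore at least as large in absolute value as its first term.

Put $\zeta=\|M\bar f\|^2/T$. With probability tending to one, $\max_i\|x_i\|\le2\sqrt T$ and $\|My\|\le\sqrt T(2+\sqrt{k\zeta})$. Hence, with probability at least $1/2-o(1)$,

$$\max_{i\in\mathcal N}|t_i(\emptyset)|\ge\frac{\sqrt{kT}}{C(1+\sqrt{k\zeta})}\left|\Big(1-\frac k\lambda\Big)\zeta-\frac{g'M(g+u)}{T\lambda}\right|.\tag{A.14}$$

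It remains to show that the right side exceeds a positive power of $N$ with probability tending to one. Take $\tau=N-1$. By (I), $\|\Delta\|\le C(T+\sqrt{NT})$ with probability tending to one.

*Case $\alpha+\kappa>1$.* Here the failure of (9) implies $\nu+\kappa>2\alpha$. By (A.2), $\|M-M_{\bar f}\|=o_p(\lambda^{-1/2})$. Therefore $\zeta=o_p(1/\lambda)$ and $g'M(g+u)/T=1-k/\lambda+o_p(1)$. The right side of (A.14) has order $\sqrt{kT}/\lambda$. Its exponent $(\min(\nu,\alpha)+\kappa)/2-\alpha$ is positive, using $\kappa>\nu$ when $\nu\ge\alpha$.

*Case $\alpha+\kappa<1$.* Here $T<N$ eventually, and the failure of (9) implies $\kappa<2-4\alpha+\nu$. The identity $MXX'U=0$ gives $\|M\Delta(I-M)\|\le C\lambda T\sqrt\zeta$. Also $\|M-M_{\bar f}\|\le C\sqrt\zeta$. Thus

$$\|M_{\bar f}\Delta P_{\bar f}\|\le C\sqrt\zeta\,(\lambda T+\sqrt{NT}).$$

The square of the left side is distributed as a product of independent $\chi^2_{T-1}$ and $\chi^2_{N-1}$ variables. With probability tending to one, therefore,

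$$\zeta\ge C^{-1}\min\{1,N/(T\lambda^2)\}.$$

In particular $\lambda\zeta\to\infty$ in probability, and the right side of (A.14) is at least $C^{-1}\min\{\sqrt{kT}\zeta,\sqrt{T\zeta}\}$.

If $\nu<\alpha$, then $\sqrt{kT}\zeta$ exceeds a positive power of $N$ because $\kappa<2-4\alpha+\nu$. If $\nu\ge\alpha$, it is at least $\sqrt{T/\lambda}$, and $\kappa>\alpha$. Finally $T\zeta\ge\sqrt{kT}\zeta$, which covers the other term in the minimum.

In both cases, a semi-noise variable is selected at the first stage with probability at least $1/2-o(1)$. ∎

### Proof of Theorem 3

Let $L$ denote a constant times a power of $\log N$, which may change between occurrences. Call a probability *negligible* if it is $O(N^{-a})$ for every $a$.

*Step 1: truncation.* Every summand below is quadratic in $z_t$, with polynomially bounded coefficients. Multiply it by $\mathbf 1\{\|z_t\|_\infty\le(\log N)^{2/s}\}$. By Assumption 5(ii), this changes a summand only with negligible probability. The Cauchy–Schwarz and Markov inequalities show that, outside a negligible event, its first two conditional moments change by at most $T^{-2}$. We apply (II) to the truncated summands after conditional centering.

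For (III), the variance condition must hold almost surely. Whether either conditional moment changes by more than $T^{-2}$ is known at date $t-1$. At such dates, replace the summand by an independent random sign times its original conditional standard deviation. This enforces the condition and alters the sum only with negligible probability.

*Step 2: adjusted sample moments.* By (II) and Assumption 5(iii), with probability $1-O(N^{-\delta})$,

$$\max_{l,l'}\Big|\sum_t(z_{lt}z_{l't}-\mathbb Ez_{lt}z_{l't})\Big|\le C\sqrt{T\log N}.\tag{A.15}$$

Next apply (II) to $\varepsilon_{\cdot t}\varepsilon_{\cdot t}'$, with $R=LN$ and $w=LNT$. Outside a negligible event, $\|E\|^2\le C(T+L_1N)$ for a fixed power $L_1$ of $\log N$. Put $\Theta=(T+L_1N)/\lambda$. The rate conditions give $\Theta=O(\sqrt T)$. If $\kappa<2\alpha$, they give $\Theta=O(T^{1/2-\epsilon})$ for some $\epsilon>0$.

Let $W=\Gamma\Lambda^{-1}$, so that $\bar F=F+EW$. Its norm is $\lambda^{-1/2}$ and its rows have norm at most $C_0/\lambda$. Hence $\|EW\|^2\le C\Theta$. Each coordinate of $z_{lt}W'\varepsilon_{\cdot t}$ has conditional mean $O(1/\lambda)$. After truncation, it is bounded by $L\sqrt{N/\lambda}$ and has conditional second moment at most $L/\lambda$. By (II), outside a negligible event,

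$$\max_l\Big\|\sum_tz_{lt}W'\varepsilon_{\cdot t}\Big\|\le CT/\lambda+L\sqrt\Theta\le C\Theta+L.$$

Consider the vectors $x_i-\bar F\gamma_i=\varepsilon_i-EW\gamma_i$ and $u$. Their inner products differ from those of the $\varepsilon_i$ and $u$ by $O(\Theta+L)$. Their inner products with $\bar F$ are $O(L\sqrt T)$, and $\bar F'\bar F\succeq(T/C)I$. Projecting out $\bar F$ thus changes their inner products by $O(L)$. Finally, (A.2) with $\tau=0$ gives $\|M-M_{\bar F}\|\le C\Theta/T$. Uniformly over entries, therefore,

$$\hat G:=T^{-1}(X,u)'M(X,u)=T^{-1}(E,u)'(E,u)+O\big((\Theta+L)/T\big).\tag{A.16}$$

With $G=\operatorname{diag}(\Sigma,\sigma_u^2)$, every entry of $\hat G-G$ is then $O(\sqrt{\log N/T})$ by (A.15).

*Step 3: the t-ratios.* Since $K\sqrt{\log N/T}\to0$, a Neumann series gives $\|\hat G_{SS}^{-1}\|_\infty\le2C_0$ for all $S\subseteq\mathcal P$.

For $i\notin S$, let $a$ be the coefficient vector of the residual of $\varepsilon_{it}$ on $\varepsilon_{St}$ under $G$. Let $g$ be the coefficient vector of $\eta_t(S)$. Both have bounded $\ell_1$ norm, $(Ga)_S=(Gg)_S=0$, and $a'Gg=\theta_i(S)$. Partitioned regression gives

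$$T^{-1}x_i'M_Sy=a'\hat Gg-(\hat Ga)_S'\hat G_{SS}^{-1}(\hat Gg)_S=a'\hat Gg+O(|S|\log N/T).$$

The same expansion holds for $T^{-1}x_i'M_Sx_i$ and $T^{-1}y'M_Sy$. The population quantities $a'Ga$ and $g'Gg-(a'Gg)^2/a'Ga$ lie in $[1/C,C]$.

Hence (6) holds for all $S\subseteq\mathcal P$ and all $i\notin S$, including $i\in\mathcal N$, with $C_1$ independent of $\delta^*$. For $i\in\mathcal N$, (A.16) gives the sharper expansion

$$t_i(S)=\frac{\sum_t\varepsilon_{it}\eta_t(S)}{\sqrt{T\sigma_{ii}\sigma^2(S)}}+O\Big(\frac{\Theta+L+|S|\log N}{\sqrt T}\Big).\tag{A.17}$$

*Step 4: error probabilities.* Suppose $\delta^*\ge C_1^2$. By (6), no semi-noise variable passes a test after the first stage of the restricted path. Proposition 1 applies as well. Only the first stage remains.

The summands in (A.17) are martingale differences, and the remainder is $O(1)$ when $S=\emptyset$. By (II) and (10), each $i\in\mathcal N$ passes with probability at most $N^{-\delta/v+o(1)}$ on the event of Step 2. Summing over $i$ proves (11).

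If $\kappa<2\alpha$, the remainder is $o(1/\sqrt{\log N})$. When (10) is an equality with $v=1$, (III) applies with $\epsilon=L/\sqrt T$. The probability for each $i$ is then at most $(1+o(1))pN^{-\delta}$.

Finally, let $K=o(\log N)$ and take any $\delta^*>\delta$. Apply (II) and (A.17) to all $2^K=N^{o(1)}$ subsets of $\mathcal P$. The later stages contribute at most $N^{1-\delta^*/v+o(1)}$, which is of smaller order than the first-stage bound. Proposition 1 again ensures that all signals are selected. ∎
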